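# Joint ambiguous chance constraints with linear unimodality information: a sharp logarithmic gap

Claude

*Autonomous unpublished manuscript*

**Abstract** A random vector is linear unimodal if each of its one-dimensional projections is unimodal about 0. Li, Jiang and Mathieu showed that, given two moments, this mild property protects a single linear constraint exactly as well as the much stronger property of 1-unimodality. We ask what remains of this equivalence when several constraints must hold jointly. For nondegenerate moments and any closed convex safe set, we prove that a worst-case violation probability $\epsilon$ under 1-unimodality implies one of at most $\epsilon\log(1/\epsilon)+C\epsilon$ under linear unimodality. Here $C$ is a large absolute constant. In the worst case over moments and safe sets, the logarithm is necessary from dimension two on, and its coefficient 1 is optimal from dimension four on. With $m$ linear constraints in dimension at least two, the supremum of the ratio of the two probabilities lies between $0.67m$ and $m$. Thus two constraints already break the equivalence.

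**Keywords** Ambiguity · Joint chance constraints · Linear unimodality · Gauss inequality

**Mathematics Subject Classification** 90C15 · 60E15 · 90C34

## 1 Introduction

A decision $x$ made under uncertainty usually has to meet several requirements at once. A dispatch plan for a power system, for example, fails if any one transmission line is overloaded. With $\xi\in\mathbb R^T$ denoting the uncertain parameters, this leads to the joint chance constraint

$$\mathbb P_\xi\{a_i(x)^\top\xi\le b_i(x),\ i=1,\dots,m\}\ge 1-\epsilon. \tag{1}$$

When $\mathbb P_\xi$ is only partly known, one imposes (1) for every distribution in an ambiguity set. This gives a joint ambiguous chance constraint (ACC). For a fixed decision, the inequalities in (1) describe a *safe set* $K\subseteq\mathbb R^T$, and the joint ACC limits the worst-case probability of $\xi\notin K$. We allow $K$ to be any closed convex set. The decision plays no further role, and we reuse the letter $x$ as a coordinate.

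### 1.1 Two ambiguity sets with unimodality information

Throughout, $U$ is uniform on $(0,1)$ and independent of everything else. By Khintchine's theorem (see [2]), a random variable is unimodal about 0 if and only if it is distributed as $UZ$ for some random variable $Z$. We compare two extensions of this notion to $\mathbb R^T$.

**Definition 1** (*1-Unimodality; see* [7] *and Theorem 3.5 in* [2]) A random vector is 1-unimodal about 0 if it is distributed as $UZ$ for some random vector $Z$.

**Definition 2** (*Linear Unimodality; see* [2,3]) A random vector $\xi$ is linear unimodal about 0 if, for each $a\in\mathbb R^T$, there is a random variable $Z_a$ such that $a^\top\xi$ is distributed as $UZ_a$.

The first property implies the second, and both are preserved by mixtures and linear maps. As modeling assumptions they are far apart. Every log-concave distribution symmetric about 0 is linear unimodal. In contrast, no 1-unimodal distribution has a bounded density when $T\ge2$.

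Let $\mathcal D^1$ and $\mathcal D^{\rm LU}$ consist of the 1-unimodal and the linear unimodal distributions, respectively, with $\mathbb E[\xi]=\mu$ and $\mathbb E[\xi\xi^\top]=\Sigma$. Define

$$G(K):=\sup_{\mathbb P_\xi\in\mathcal D^1}\mathbb P_\xi\{\xi\notin K\},\qquad L(K):=\sup_{\mathbb P_\xi\in\mathcal D^{\rm LU}}\mathbb P_\xi\{\xi\notin K\}.$$

Then $G(K)\le L(K)$. We impose the nondegeneracy condition of [6] throughout.

**Assumption 1** $\Gamma:=3\Sigma-4\mu\mu^\top\succ0$.

We measure the gap between the mean and the mode by

$$\chi:=1+4\mu^\top\Gamma^{-1}\mu .$$

This number is unchanged by invertible linear maps, and it equals 1 exactly when the mean is the mode.

Li, Jiang and Mathieu [6, Proposition 11] proved that every Borel function of a single linear form $a^\top\xi$ has the same worst-case expectation over $\mathcal D^1$ as over $\mathcal D^{\rm LU}$. In particular,

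$$L(H)=G(H)\quad\text{for every closed half-space }H. \tag{2}$$

Our question is whether a *joint* ACC that holds over $\mathcal D^1$ still gives protection over $\mathcal D^{\rm LU}$, and how much.

### 1.2 Relations to earlier work

The quantity $G(K)$ is well understood. Van Parys, Goulart and Kuhn [9] computed it by a semidefinite program (SDP) for polyhedra with the mode in their interior, as part of a theory for $\alpha$-unimodal distributions. Extensions to other ambiguity sets and to expectations appear in [4,10]. Bounds for ellipsoids and balls appear in [1,8].

These multivariate bounds use the behavior of the distribution along rays from the mode, which linear unimodality does not control. Dharmadhikari and Jogdeo [3] already observed that a linear unimodal density need not peak at its mode.

We know of two earlier ways to bound $L(K)$ for general polyhedra and moments. The first discards unimodality and uses the generalized Chebyshev bound [11], which need not tend to zero with $G(K)$ (see Remark 2). The second combines (2) with the Bonferroni inequality (see, e.g., [12]). For $m$ constraints it gives $L(K)\le mG(K)$. To our knowledge, it was not known whether a small $G(K)$ forces a small $L(K)$ uniformly in $m$ and the moments.

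This paper makes three contributions.

1. We prove that $L\le G\,(\log_+\min\{1/G,\chi G\}+C)$ for all closed convex sets in all dimensions, where $\log_+:=\max\{\log,0\}$ and $C$ is an absolute constant (Theorem 1). The mode need not be safe.
2. We construct linear unimodal distributions showing that the logarithm is necessary for $T\ge2$. For $T\ge4$, the supremum of $L$ subject to $G\le\epsilon$ is $\epsilon\log(1/\epsilon)+O(\epsilon)$, and the dependence on $\chi$ is also sharp to leading order (Theorem 2).
3. For $T\ge2$, we show that the factor $m$ in $L\le mG$ cannot be lowered below $0.67m$ (Theorem 3).

Our classical tools are moment duality [5], averaging over Gaussian directions, and Archimedes' theorem that the uniform distribution on a sphere in $\mathbb R^3$ has uniform projections.

Section 2 proves the upper bound, and Sect. 3 proves the lower bounds. Section 4 finds the best constant when the mean equals the mode. Section 5 lists open questions.

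## 2 Upper bound on the joint violation probability

We first express $G(K)$ through a quadratic certificate. Define $F_K(z):=\mathbb P\{Uz\notin K\}$. The distribution of $UZ$ lies in $\mathcal D^1$ exactly when $Z$ has mean $2\mu$ and covariance $\Gamma$. For a polynomial $q$ of degree at most two, let $\langle q\rangle$ be the common value of $\mathbb E[q(Z)]$ over all such $Z$. The next statement is standard moment duality (see [5]).

**Proposition 1** $G(K)=\min\{\langle q\rangle:\ q\ge F_K\text{ on }\mathbb R^T\}$.

*Proof* Clearly $G(K)\le\langle q\rangle$ whenever $q\ge F_K$. For $M\succeq\nu\nu^\top$, let $V(\nu,M)$ be the supremum of $\mathbb E[F_K(Z)]$ subject to $\mathbb E[Z]=\nu$ and $\mathbb E[ZZ^\top]=M$. The function $V$ is concave and bounded. By Assumption 1, $(2\mu,3\Sigma)$ is interior to its domain, so some affine function $\ell\ge V$ touches $V$ there. Then $q(z):=\ell(z,zz^\top)$ satisfies $q\ge F_K$ and $\langle q\rangle=G(K)$. □

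A linear unimodal vector need not be of the form $UZ$, so we cannot simply integrate this certificate. We extract from it a region contained in $K$ and a bound on the scalar variables $Z_a$.

**Proposition 2** *Let $\Lambda>G(K)$. After an invertible linear change of coordinates, there are $\gamma,d\ge0$ and a matrix $S\succeq0$ with $\operatorname{tr}S+d=\Lambda$ such that:*

1. *$sz\in K$ whenever $\|z-\gamma e_1\|^2+d<\min\{s,1-s\}$;*
2. *$\mathbb E[(Z_a-\gamma a_1)^2]=a^\top Sa$ for all $\mathbb P_\xi\in\mathcal D^{\rm LU}$ and $a\in\mathbb R^T$;*
3. *$\gamma^2\le\chi\Lambda$.*

*Proof* Add a positive multiple of $\|z\|^2$ to the minimizer in Proposition 1. This gives a nonnegative, strictly convex $q\ge F_K$ with $\langle q\rangle=\Lambda$. In suitable linear coordinates, $q(z)=\|z-\gamma e_1\|^2+d$. Set

$$S:=\Gamma+(2\mu-\gamma e_1)(2\mu-\gamma e_1)^\top ,$$

so that $\operatorname{tr}S+d=\Lambda$.

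First, by convexity, $\{u\in[0,1]:uz\in K\}$ is an interval. Its length is at least $1-q(z)$, so it contains every $s$ with $q(z)<s<1-q(z)$.

Second, $Z_a$ has mean $2a^\top\mu$ and variance $a^\top\Gamma a$, which gives the second claim.

Third, $\|2\mu\|^2\le(\chi-1)\operatorname{tr}\Gamma$. By the Cauchy–Schwarz inequality,

$$\gamma\le\sqrt{(\chi-1)\operatorname{tr}\Gamma}+\|2\mu-\gamma e_1\|\le\sqrt{\chi\operatorname{tr}S}.\qquad\square$$

The next lemma is the main use of linear unimodality. By comparing three projections, it limits the spread of one coordinate on a thin slice of another.

**Lemma 1** *Let $(X,W)$ be linear unimodal about 0 with finite second moments, and let $X\pm W$ be distributed as $UZ_\pm$. Then, for every $v>0$,*

$$\mathbb E\big[|W|-|X-v|\big]_+\le\frac{\mathbb E[(Z_+-1)^2]+\mathbb E[(Z_--1)^2]}{2v}. \tag{3}$$

*Proof* For $\psi(x):=[x-v]_+$, we have

$$\psi(x+w)+\psi(x-w)-2\psi(x)=\big[|w|-|x-v|\big]_+ .$$

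Let $X$ be distributed as $UZ_0$ and put $\Psi(z):=\mathbb E[\psi(Uz)]$. The left-hand side of (3) then equals $\mathbb E[\Psi(Z_+)]+\mathbb E[\Psi(Z_-)]-2\mathbb E[\Psi(Z_0)]$.

Now $\Psi(z)=0$ for $z\le v$, and $\Psi(z)=(z-v)^2/(2z)$ for $z>v$. So $\Psi$ is convex and continuously differentiable, with $\Psi''(z)=v^2/z^3\le1/v$ for $z>v$. Its tangent $\ell$ at 1 therefore satisfies

$$0\le\Psi(z)-\ell(z)\le\frac{(z-1)^2}{2v}.$$

Since $\mathbb E[Z_+]+\mathbb E[Z_-]=2\mathbb E[Z_0]$, the contributions of $\ell$ cancel, and (3) follows. □

We can now prove the main result of this section.

**Theorem 1** *There is an absolute constant $C$ such that, for every $T$, all moments satisfying Assumption 1, and every closed convex $K\subseteq\mathbb R^T$,*

$$L(K)\le G(K)\left(\log_+\min\Big\{\frac1{G(K)},\ \chi G(K)\Big\}+C\right). \tag{4}$$

*The right-hand side is read as 0 when $G(K)=0$.*

*Proof* By continuity, it suffices to prove (4) with $G(K)$ replaced by an arbitrary $\Lambda>G(K)$. Taking $C\ge100$, we may assume that $\Lambda\le1/100$. Fix $\mathbb P_\xi\in\mathcal D^{\rm LU}$ and use the coordinates of Proposition 2.

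*Case 1* Suppose that $\gamma\le1/10$. If $\|\xi\|\le1/5$, then $\|2\xi-\gamma e_1\|^2+d\le0.26<1/2$, and so $\xi\in K$. Hence an unsafe point is at distance more than $1/10$ from the segment $[0,\gamma e_1]$.

Write $c=\gamma e_1$. The squared distance from $\xi$ to this segment is $\sum_j\operatorname{dist}(\xi_j,[0,c_j])^2$. Its expectation is at most

$$\sum_j\mathbb E[U^2(Z_{e_j}-c_j)^2]=\tfrac13\operatorname{tr}S .$$

Markov's inequality gives $\mathbb P\{\xi\notin K\}\le100\Lambda/3$.

*Case 2* Suppose that $\gamma>1/10$. Write $\xi=(\gamma X,Y)$ with $Y\in\mathbb R^{T-1}$, taking $Y=0$ if $T=1$. Call $(x,y)$ safe if $(\gamma x,y)\in K$. Define

$$\tau:=\frac1{4\gamma^2+100},\qquad \rho:=\Lambda+\frac\tau4,\qquad x_*:=(1+2\tau)(1-\tau-d),\qquad r(x)^2:=\frac{x^2(x_*-x)}{(1+2\tau)^3}.$$

With $c_0:=1/10004$, these quantities satisfy

$$\tau\le\frac1{100},\qquad c_0\le\gamma^2\tau\le\frac14,\qquad 1+\frac\tau2-2\Lambda\le x_*\le1+\tau. \tag{5}$$

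**First, we cover the unsafe event by three events.** For $3/4\le x<x_*$, put $s=x/(1+2\tau)>1/2$ and $z=(\gamma(1+2\tau),y/s)$. Then $sz=(\gamma x,y)$, and (5) gives

$$\|z-\gamma e_1\|^2+d\le\tau+d+\|y\|^2/s^2 .$$

The right-hand side is below $1-s$ exactly when $\|y\|<r(x)$. All such points are therefore safe.

In particular, since $r(3/4)>1/4$, the set $\{x=3/4,\ \|y\|\le1/4\}$ is safe. The point $(2\Lambda,0)$ is also safe, by Proposition 2 with $z=\gamma e_1$ and $s=2\Lambda$. By convexity, so is every point with $x\le3/4$ and $3\|y\|\le x-2\Lambda$. Hence $\{\xi\notin K\}\subseteq E_1\cup E_2\cup E_3$, where

$$E_1:=\{3\|Y\|>X-2\Lambda\},\qquad E_2:=\{X>x_*-\rho\},$$

$$E_3:=\{3/4\le X\le x_*-\rho,\ \|Y\|\ge r(X)\}.$$

**Second, we bound $\mathbb P(E_1)$ and $\mathbb P(E_2)$.** Let $g\in\mathbb R^{T-1}$ be a standard Gaussian vector independent of $\xi$. For fixed $g$ and $a=(1/\gamma,-3g)$, Proposition 2 and Chebyshev's inequality give

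$$\mathbb P\{X-3g^\top Y<2\Lambda\}\le\mathbb P\{Z_a\le1/2\}+\mathbb P\{U<4\Lambda\}\le4a^\top Sa+4\Lambda .$$

The average of $a^\top Sa$ over $g$ is at most $100\operatorname{tr}S\le100\Lambda$. For fixed $\xi$, the event $g^\top Y\ge\|Y\|$ has probability more than $1/7$. On $E_1$ it implies $X-3g^\top Y<2\Lambda$. Therefore

$$\mathbb P(E_1)\le7\cdot404\,\Lambda. \tag{6}$$

Next, (5) gives $x_*-\rho\ge b:=1+\tau/4-3\Lambda\ge1/2$. For every real $z$,

$$\mathbb P\{Uz>b\}\le2[z-b]_+\le6\Lambda+2[z-1-\tau/4]_+\le6\Lambda+\frac{2(z-1)^2}{\tau}.$$

Applying this to $Z_a$ with $a=e_1/\gamma$ yields

$$\mathbb P(E_2)\le6\Lambda+\frac{2S_{11}}{\gamma^2\tau}\le\Big(6+\frac2{c_0}\Big)\Lambda. \tag{7}$$

**Third, we bound $\mathbb P(E_3)$, which produces the logarithm.** Apply Lemma 1 with $W=g^\top Y/\gamma$. The projections $X\pm W$ correspond to $a_\pm=(1,\pm g)/\gamma$, and the average of $a_\pm^\top Sa_\pm$ over $g$ is $\operatorname{tr}S/\gamma^2$. Thus, with $N$ standard normal and independent of $\xi$,

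$$\mathbb E\left[\frac{|N|\,\|Y\|}{\gamma}-|X-v|\right]_+\le\frac{\Lambda}{\gamma^2v},\qquad\forall v>0. \tag{8}$$

Let $M(B):=\mathbb E[N^2\mathbb 1\{|N|\le B\}]$ and $C_1:=48/\big(c_0M(\sqrt{c_0}/4)\big)$. We integrate (8) against the weight

$$\phi(v):=\frac1{r(v)^2}\Big(1+\frac{C_1\rho}{x_*-v}\Big),\qquad v\in J:=[1/2,\ x_*-\rho/2].$$

This weight is a sum of two log-convex functions, so it is convex.

Fix $x\in[3/4,x_*-\rho]$ and put $t=x_*-x\in[\rho,0.26]$. Then $[x-t/2,x+t/2]\subseteq J$. For $0\le h\le t/2$, the function $v\mapsto[h-|x-v|]_+$ is symmetric about $x$ and has integral $h^2$. By Jensen's inequality,

$$\int_J\phi(v)\,[h-|x-v|]_+\,dv\ge h^2\phi(x).$$

The choice $h=|N|r(x)/\gamma$ is allowed when $|N|\le B:=\gamma t/(2r(x))$. Averaging over $N$ gives

$$\mathbb E\int_J\phi(v)\left[\frac{|N|r(x)}\gamma-|x-v|\right]_+dv\ \ge\ \frac{M(B)}{\gamma^2}\Big(1+\frac{C_1\rho}t\Big). \tag{9}$$

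Since $r(x)^2\le t$ and $\gamma^2\rho\ge c_0/4$, we have $B^2\ge c_0t/(16\rho)\ge c_0/16$. Also $1-M(B)\le\mathbb E[N^4]/B^2=3/B^2$. Hence

$$\frac1{M(B)}\le1+\frac{3}{B^2M(\sqrt{c_0}/4)}\le1+\frac{C_1\rho}t .$$

So the right-hand side of (9) is at least $1/\gamma^2$. On $E_3$ we have $\|Y\|\ge r(X)$, and so (8), (9) and Tonelli's theorem give

$$\mathbb P(E_3)\le\Lambda\int_J\frac{\phi(v)}v\,dv .$$

To estimate the integral, put $u=x_*-v\in[\rho/2,1]$. By (5), $1+2\tau-v\le8\rho+u\le17u$. As $v\ge1/2$, it follows that $(1+2\tau)^3/v^3\le(1+34u)^3\le1+C_2u$ for an absolute constant $C_2$. Consequently,

$$\mathbb P(E_3)\le\Lambda\int_{\rho/2}^1(1+C_2u)\Big(1+\frac{C_1\rho}u\Big)\frac{du}u\le\Lambda\Big(\log\frac2\rho+C_2+2C_1+2C_1C_2\Big). \tag{10}$$

Finally, Proposition 2 gives $4/\tau=16\gamma^2+400\le416\max\{1,\chi\Lambda\}$. Since $1/\rho\le\min\{1/\Lambda,4/\tau\}$,

$$\log(1/\rho)\le\log416+\log_+\min\{1/\Lambda,\chi\Lambda\}.$$

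Adding (6), (7) and (10) completes the proof. □

*Remark 1* A decision that satisfies the joint ACC over $\mathcal D^1$ at risk level $\epsilon$ thus satisfies it over $\mathcal D^{\rm LU}$ at level $\epsilon\log(1/\epsilon)+C\epsilon$, for any number of constraints. For polyhedra with the mode in their interior, the SDP in [9] determines $L(K)$ up to a logarithmic factor. We have not optimized $C$, and the value produced by the proof is far too large for numerical use.

## 3 Tightness of the upper bound

The proof of (10) indicates how the logarithm could arise. Most of the mass should lie on a segment. On the slice at distance $t$ from the end of the segment, a fraction of order $1/t$ should be moved sideways by about $\sqrt t$. The difficulty is that every projection must remain unimodal. The following construction achieves this through an exact cancellation.

Fix $0<\lambda\le\eta<1$ and put $\beta:=1-\eta$. For $0\le x<1/\beta$, define

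$$R(x):=\sqrt{x(1-\beta x)},\qquad w(x):=\frac{\lambda x}{1-\beta x}.$$

On $[0,1]$ we have $w(x)\le\lambda/\eta\le1$. Let $X$ be uniform on $(0,1)$, and let $\Theta$ be independent and uniform on the unit sphere of $\mathbb R^3$. Given $X$ and $\Theta$, set

$$Y:=\begin{cases}R(X)\,\Theta&\text{with probability }w(X),\\ 0&\text{with probability }1-w(X).\end{cases}$$

**Proposition 3** *The vector $(X,Y)\in\mathbb R^4$ is linear unimodal about 0.*

*Proof* By Archimedes' theorem, $\Theta_1$ is uniform on $[-1,1]$. Thus both $X$ and $Y_1$ are unimodal about 0. By scaling and rotational symmetry, it remains to treat $X+kY_1$ with $k>0$. Its density is

$$f(v)=(1-w(v))\,\mathbb 1\{0<v<1\}+\int_0^1\omega(x,v)\,dx,\qquad \omega(x,v):=\frac{w(x)}{2kR(x)}\mathbb 1\{|v-x|\le kR(x)\}.$$

For $x\in[0,1]$, the function $\omega(x,\cdot)$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(1,\infty)$. Hence so is $f$. The integral is continuous in $v$ by dominated convergence, so $f$ jumps down by $1-w(1)\ge0$ at $v=1$. It remains to show that $f$ is nonincreasing on $(0,1)$.

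Fix $v\in(0,1)$ and integrate $\omega(\cdot,v)$ over the larger interval $(0,1/\beta)$. Substitute $\beta x=u^2/(1+u^2)$ with $u>0$, and write $\kappa=k\sqrt\beta$. Then

$$\frac{w(x)}{2kR(x)}\,dx=\frac{\lambda}{\beta\kappa}\,\frac{u^2}{1+u^2}\,du .$$

The condition $|v-x|\le kR(x)$ becomes $|\beta v-(1-\beta v)u^2|\le\kappa u$. Its positive solutions form an interval $[u_-,u_+]$ with

$$u_+-u_-=\frac{\kappa}{1-\beta v},\qquad u_+u_-=\frac{\beta v}{1-\beta v}.$$

Hence $\arctan u_+-\arctan u_-=\arctan\frac{u_+-u_-}{1+u_+u_-}=\arctan\kappa$, and

$$\int_0^{1/\beta}\omega(x,v)\,dx=\frac\lambda\beta\Big(\frac1{1-\beta v}-\frac{\arctan\kappa}\kappa\Big)=w(v)+\frac\lambda\beta\Big(1-\frac{\arctan\kappa}\kappa\Big).$$

The term $w(v)$ cancels the mass removed from the segment. For $0<v<1$, we obtain

$$f(v)=1+\frac\lambda\beta\Big(1-\frac{\arctan\kappa}\kappa\Big)-\int_1^{1/\beta}\omega(x,v)\,dx .$$

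In the last integral $x>v$, so the integrand is nondecreasing in $v$. Thus $f$ is nonincreasing on $(0,1)$. □

We pair this distribution with a slightly thinner ellipsoid. For $n\in\{1,3\}$, $T\ge n+1$ and $0<\theta<1$, let

$$K_\theta:=\{(x,y,y')\in\mathbb R\times\mathbb R^n\times\mathbb R^{T-n-1}:\ \|y\|^2\le\theta^2x(1-\beta x)\}.$$

**Lemma 2** $F_{K_\theta}(x,y,y')\le\|y\|^2/\theta^2+4(x-1)^2/\eta$.

*Proof* If $x\le1/2$, the right-hand side is at least 1. Otherwise put $u=\|y\|^2/\theta^2$ and $D=u+\beta x^2$, so that $F_{K_\theta}=[1-x/D]_+$.

If $x\ge1$, then

$$1-\frac xD\le\frac Dx-1\le u+(x-1)-\eta\le u+\frac{(x-1)^2}{4\eta}.$$

If $1/2\le x\le1$, we show that $1-x/D\le u$. We may assume that $u\le1$. Then

$$D(1-u)\le(u+x^2)(1-u)\le\frac{(1+x^2)^2}4\le x .$$

The last inequality holds at $x=1/2$ and $x=1$, and hence in between by convexity. □

To satisfy Assumption 1, we add a small perturbation. Fix $p\in(0,1)$. Let $\xi$ equal $(X,Y_1,\dots,Y_n,0)$ with probability $1-p$, and $U(e_1+g)$ with probability $p$, where $g$ is standard Gaussian in $\mathbb R^T$. This vector is linear unimodal. Since $w(x)R(x)^2=\lambda x^2$, its moments satisfy

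$$\mu=\frac{e_1}2,\qquad \Gamma=(1-p)\operatorname{diag}\Big(0,\frac\lambda3I_n,0\Big)+pI_T\succ0,\qquad \chi=1+\frac1p. \tag{11}$$

**Proposition 4** *Let $\pi_3:=1$ and $\pi_1:=1-\theta$. For the moments (11),*

$$G(K_\theta)\le\frac{n(\lambda/3+p)}{\theta^2}+\frac{4p}\eta,\qquad L(K_\theta)\ge\mathbb P\{\xi\notin K_\theta\}\ge(1-p)\,\pi_n\,\lambda\Big(\log\frac1\eta-1\Big).$$

*Proof* The first bound follows from Lemma 2 and Proposition 1. For the second, the first $n$ coordinates of $\Theta$ have norm above $\theta$ with probability $\pi_n$. Moreover,

$$\mathbb P\{Y\ne0\}=\int_0^1w(x)\,dx=\frac\lambda\beta\Big(\frac1\beta\log\frac1\eta-1\Big)\ge\lambda\Big(\log\frac1\eta-1\Big).\qquad\square$$

Let $\Phi_T(\epsilon)$ be the supremum of $L(K)$ over all moments satisfying Assumption 1 and all closed convex $K\subseteq\mathbb R^T$ with $G(K)\le\epsilon$. The following theorem answers the question of Sect. 1.1.

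**Theorem 2** *Let $0<\epsilon<1$.*

1. *If $T\ge4$, then*
$$\epsilon\log\frac1\epsilon-\epsilon\ \le\ \Phi_T(\epsilon)\ \le\ \epsilon\log\frac1\epsilon+C\epsilon .$$
2. *If $T\in\{2,3\}$, the same upper bound holds, and $\Phi_T(\epsilon)\ge\frac49\epsilon\,(\log\frac1\epsilon-2)$.*
3. *Let $T\ge4$ and $\bar\chi>1$, and suppose that $s:=\log\min\{1/\epsilon,\bar\chi\epsilon\}\ge12$. Then there are moments with $\chi=\bar\chi$ and a closed convex $K$ such that $G(K)\le\epsilon$ and $L(K)\ge\epsilon(s-\log s-12)$.*

*Proof* The upper bounds follow from Theorem 1, because $t\mapsto t(\log(1/t)+C)$ is increasing on $(0,1]$. The lower bounds all use Proposition 4.

First, take $n=3$, $\lambda=\eta<\theta^2\epsilon$, and $p$ small enough that $G(K_\theta)\le\epsilon$. Let $p\to0$, then $\lambda\to\theta^2\epsilon$, and then $\theta\to1$.

Second, we may assume that $\epsilon<e^{-2}$. Take $n=1$, $\theta=2/3$ and $\lambda=\eta<4\epsilon/3$. Let $p\to0$ and then $\lambda\to4\epsilon/3$, and use $\log(4/3)<1$.

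Third, take $n=3$ and

$$p=\frac1{\bar\chi-1},\qquad\eta=se^{-s},\qquad\theta^2=1-\frac1s,\qquad\lambda=\epsilon\Big(1-\frac{10}s\Big).$$

Then $\lambda\le\epsilon\le e^{-s}\le\eta$ and $p\le2\epsilon e^{-s}$. Hence $3p\le\epsilon/s$ and $4p/\eta\le8\epsilon/s$, and so

$$G(K_\theta)\le\epsilon\,\frac{1-9/s}{1-1/s}+\frac{8\epsilon}s\le\epsilon .$$

Moreover, $L(K_\theta)\ge\epsilon(1-11/s)(s-\log s-1)\ge\epsilon(s-\log s-12)$. □

*Remark 2* The lower bounds on $\Phi_T$ persist if only polyhedra with the mode in their interior are allowed. Indeed, $K_\theta$ is the intersection of a decreasing sequence of such polyhedra $K^j$. They satisfy $G(K^j)\le G(K_\theta)$ and $\mathbb P\{\xi\notin K^j\}\to\mathbb P\{\xi\notin K_\theta\}$.

These examples also show that moments alone cannot give Theorem 1. The coordinate $\xi_1$ has mean $1/2$ and variance at least $1/12$, while $K_\theta\subseteq\{x\le1/\beta\}$. By the sharpness of Cantelli's inequality, the moment-only bound is at least $1/4-o(1)$ as $\eta\to0$.

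*Remark 3* Since $\min\{1/G,\chi G\}\le\sqrt\chi$, Theorem 1 gives $L\le(\frac12\log\chi+C)\,G$. Taking $\epsilon=\bar\chi^{-1/2}$ in part 3 shows that the coefficient $\frac12$ is optimal for $T\ge4$. A large ratio $L/G$ therefore requires a large $\chi$, that is, strongly skewed uncertainty.

### 3.1 Dependence on the number of constraints

Different scales of the construction can be cut off by different half-spaces. Let $Q_T(m)$ be the supremum of $L(K)/G(K)$ over all moments satisfying Assumption 1 and all intersections $K\neq\mathbb R^T$ of $m$ closed half-spaces with 0 in their interior.

**Theorem 3** *For $T\ge2$ and $m\ge1$,*

$$0.67\,m<\tfrac34\big(2\log(2+\sqrt3)-\sqrt3\big)\,m\le Q_T(m)\le m .$$

*In particular, (2) fails for intersections of two half-planes.*

*Proof* If $K=\bigcap_{i=1}^mH_i$, then (2) gives $L(K)\le\sum_iL(H_i)=\sum_iG(H_i)\le mG(K)$.

For the lower bound, use the vector $\xi$ above with $n=1$ and $\theta=1/2$. For $k>0$, define

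$$H(k):=\{(x,y,y'):\ 4ky\le k^2x+1-\beta x\}.$$

This half-space has 0 in its interior. It contains $K_{1/2}$ by the inequality of arithmetic and geometric means.

Put $t=(1-\beta X)/X$. Then $t$ has density $(t+\beta)^{-2}$ on $(\eta,\infty)$, and we have $w(X)=\lambda/t$ and $R(X)=X\sqrt t$. Write $t=k^2e^{2u}$. On the event $Y\ne0$, the point $(X,Y_1,0)$ violates $H(k)$ exactly when $\Theta_1>\frac12\cosh u$. This requires $|u|<u_0:=\log(2+\sqrt3)$.

Fix $\delta\in(0,1)$ and choose

$$\lambda=\eta=\delta e^{-4mu_0},\qquad k_j^2=\delta e^{-(4j-2)u_0},\quad j=1,\dots,m.$$

On $Y\neq0$, a violation of $H(k_j)$ requires $\delta e^{-4ju_0}<t<\delta e^{-4(j-1)u_0}$. These intervals are disjoint and lie in $(\eta,\delta)$. So the $m$ violation events are disjoint. Since $dt/t=2\,du$, each has probability

$$\lambda\int_{-u_0}^{u_0}\frac{1-\frac12\cosh u}{(k_j^2e^{2u}+\beta)^2}\,du\ \ge\ \frac{\lambda(2u_0-\sqrt3)}{(1+\delta)^2}.$$

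For $K=\bigcap_jH(k_j)$, this and Proposition 4 give

$$L(K)\ge\frac{(1-p)\,m\lambda(2u_0-\sqrt3)}{(1+\delta)^2},\qquad G(K)\le G(K_{1/2})\le\frac{4\lambda}3+4p+\frac{4p}\eta .$$

Let $p\to0$ and then $\delta\to0$. □

## 4 The case of coinciding mean and mode

When $\mu=0$, the logarithm in (4) vanishes. If the mode is also safe, an elementary argument gives the best constant.

**Proposition 5** *If $\mu=0$ and $K$ is a closed convex set containing 0, then $L(K)\le\frac{3+\sqrt3}2\,G(K)$. The constant is optimal for every $T\ge3$.*

*Proof* If $\mathbb P_\xi\in\mathcal D^{\rm LU}$, then the distribution of $\sqrt3\,U\xi$ lies in $\mathcal D^1$. This vector is unsafe whenever $\xi$ is unsafe and $\sqrt3\,U\ge1$. Hence $G(K)\ge(1-1/\sqrt3)L(K)$, which is the stated bound.

For optimality, let $\xi$ be uniform on the unit sphere of $\mathbb R^T$. Its projections on unit vectors have density proportional to $(1-v^2)^{(T-3)/2}$ on $(-1,1)$, so it is linear unimodal. Let $K$ be the ball of radius $\theta<1$ about 0. Then $L(K)=1$. As in Gauss's inequality, concavity of $u\mapsto1-\theta/\sqrt u$ gives

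$$F_K(z)=\Big[1-\frac\theta{\|z\|}\Big]_+\le1-\frac\theta{\sqrt3}+\frac{\theta}{6\sqrt3}\big(\|z\|^2-3\big),$$

where we also use that the right-hand side is positive. As $\operatorname{tr}\Gamma=3$, Proposition 1 yields $G(K)\le1-\theta/\sqrt3$. Let $\theta\to1$. □

## 5 Future research

A small explicit value of $C$ would make Theorem 1 usable at practical risk levels. We have not determined the leading coefficient of $\Phi_2$ and $\Phi_3$, or the exact value of $Q_T(m)$ for $m\ge2$. It also remains open whether ambiguous conditional Value-at-Risk constraints with a convex loss admit a dimension-free comparison between $\mathcal D^1$ and $\mathcal D^{\rm LU}$.

## References

1. Bedin, D.A.: Gauss inequality for star-unimodal random vectors: a direct proof and sharpness. arXiv:2612.28432 (2026)
2. Dharmadhikari, S., Joag-Dev, K.: Unimodality, Convexity, and Applications. Academic Press, Boston (1988)
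3. Dharmadhikari, S.W., Jogdeo, K.: Multivariate unimodality. Ann. Stat. **4**(3), 607–613 (1976)
4. Hanasusanto, G.A., Roitch, V., Kuhn, D., Wiesemann, W.: A distributionally robust perspective on uncertainty quantification and chance constrained programming. Math. Program. **151**, 35–62 (2015)
5. Isii, K.: On sharpness of Tchebycheff-type inequalities. Ann. Inst. Stat. Math. **14**, 185–197 (1962)
6. Li, B., Jiang, R., Mathieu, J.L.: Ambiguous risk constraints with moment and unimodality information. Math. Program. **173**, 151–192 (2019)
7. Olshen, R.A., Savage, L.J.: A generalized unimodality. J. Appl. Probab. **7**(1), 21–34 (1970)
8. Stellato, B.: Data-driven chance constrained optimization. Master's thesis, ETH Zürich (2014)
9. Van Parys, B.P.G., Goulart, P.J., Kuhn, D.: Generalized Gauss inequalities via semidefinite programming. Math. Program. **156**, 271–302 (2016)
10. Van Parys, B.P.G., Goulart, P.J., Morari, M.: Distributionally robust expectation inequalities for structured distributions. Math. Program. **173**, 251–280 (2019)
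11. Vandenberghe, L., Boyd, S., Comanor, K.: Generalized Chebyshev bounds via semidefinite programming. SIAM Rev. **49**(1), 52–64 (2007)
12. Xie, W., Ahmed, S., Jiang, R.: Optimized Bonferroni approximations of distributionally robust joint chance constraints. Math. Program. **191**, 79–112 (2022)
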